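# Device Sampling without Mobility Prediction in Hierarchical Federated Learning: Near-Minimax Convergence on Every Trace after a Burn-in

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hierarchical federated learning (HFL), $M$ mobile devices compete for the channels of $N$ edges. Zhang et al. bounded the non-convex convergence error of HFL under arbitrary sampling probabilities. We give an online algorithm, USHER, that improves their bound by a factor of order $\sqrt{IM}$ or more for all feasible probabilities at once, where $I$ is the number of gradients per participation. We then compare USHER with the best algorithm that knows the whole mobility trace in advance. On every trace, the expected squared gradient norm of USHER is within a factor $O(\log^2 M)$ of this minimax benchmark if each local loss is $L$-smooth. If only the global loss is $L$-smooth and the edges have equal capacities, the factor is $O(\log\log N)$, and we prove that no online algorithm can improve this order. The guarantees assume unbiased gradients of bounded variance and known problem constants. They hold after a trace-independent burn-in of $\tilde O(M^4)$ steps, with the other parameters fixed.**

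## I. Introduction

HFL places edge servers between mobile devices and the cloud. An edge can serve only a few devices in each time step, and the devices within its reach keep changing. The sampling strategy therefore determines how fast the system learns about each local loss.

Zhang et al. [1] analyzed hierarchical local SGD in this setting. Suppose that device $m$ is sampled with probability $q_m^t$ at step $t$, its loss is $L$-smooth, and its stochastic gradients have second moment at most $G_m^2$. Their main theorem bounds the average expected squared gradient norm over $T$ steps by

$$\frac{2\Delta}{\gamma IT}+\frac{\gamma LI(2+\gamma LI)+4(1+M)T_g^2L^2\gamma^2}{2}\,V,\qquad V=\frac1{MT}\sum_{t,m}\frac{G_m^2}{q_m^t}.\tag{1}$$

Here $\Delta$ is the initial gap, $\gamma$ the learning rate, and $T_g$ the cloud period. For every $\gamma$, this is at least $\sqrt{8L\Delta V/T}$. Their algorithm MACH is designed to reduce $V$ separately at each edge and each step. Two obstacles lie between this bound and an optimal method.

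The first is to find the right benchmark. Bound (1) is infinite if a single probability is zero, although it may be sensible to skip a device that will soon reach an empty edge. Optimal rates are known when participation is dictated to the algorithm [2], and when samples can be allocated freely [3]. In HFL, the algorithm chooses participation under constraints that change arbitrarily over time.

The second is that good choices seem to require mobility prediction. An edge should first serve the devices that are about to enter a crowded area, but it does not know which these are.

We address both with USHER (Uncertainty-driven Sampling for HiERarchical learning). Each device carries a gradient estimate and a scalar bound on its error. Each edge serves the devices whose bounds it can reduce most, and the cloud moves the model as far as the bounds allow. The main idea of the analysis is that these scalars also describe a hard learning problem. Whenever USHER is slow on a trace, its own run shows that every algorithm must be slow on that trace.

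Our contributions are as follows. The upper bounds require Assumptions 1–3 below, known constants $L,\Delta,G_m$, and a horizon beyond the burn-in.

- We prove a convergence bound that holds for all feasible sampling probabilities simultaneously. It needs no bound on the gradients and improves (1) by a factor of order at least $\sqrt{IM}$ (Theorem 1).
- On every trace, we compare USHER with all randomized algorithms that know the trace and sample adaptively. The loss is $O(\log^2M)$ under device-wise smoothness. It is $O(\log\log N)$ under global smoothness with equal capacities (Theorem 2).
- Under global smoothness, we prove that every online algorithm loses a factor $\Omega(\log\log N)$ on some trace (Theorem 3).

USHER changes the training procedure as well as the sampling rule. We make no claim about the local SGD procedure of [1] itself.

## II. Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

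### A. Hierarchical Networks with Mobile Devices

There are $M\ge2$ devices and $N$ edges. At step $t$, the devices are partitioned into sets $\mathcal M_1^t,\dots,\mathcal M_N^t$, one for each edge. The sequence of partitions is the *trace*. It is arbitrary, but does not react to the training process.

Edge $n$ has an integer capacity $K_n\ge1$. As in [1], the feasible sampling probabilities at step $t$ form the set

$$\mathcal C^t=\Big\{q\in[0,1]^M:\ \sum_{m\in\mathcal M_n^t}q_m\le K_n\ \text{ for all }n\Big\}.$$

Edges communicate with the cloud after every $T_g$ steps.

### B. Learning under Arbitrary Sampling

The objective is $f=\frac1M\sum_mF_m$, where each $F_m$ is differentiable. Training starts from $w^0=0$, and $f(w^0)-\inf f\le\Delta$.

At step $t$, an *algorithm* samples a set of devices whose inclusion probabilities, conditioned on the past, lie in $\mathcal C^t$. Each sampled device answers up to $I$ adaptively chosen gradient queries, using a fresh data sample for each. After $T$ steps the algorithm outputs $\hat w$. Its *error* is $\mathbb E\|\nabla f(\hat w)\|^2$.

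An algorithm is *online* if it sees each partition only when that step begins. It is *clairvoyant* if it knows the entire trace. Our lower bounds allow instant sharing of all information, whereas USHER respects the cloud period.

## III. Prediction-free Device Sampling

We first state the convergence bound and then describe the algorithm that attains it.

### A. Convergence Analysis

**Assumption 1** *Smoothness at level $p\in\{1,2\}$: at level 1, $\nabla f$ is $L$-Lipschitz. At level 2, every $\nabla F_m$ is $L$-Lipschitz.*

**Assumption 2** *Unbiasedness: $\mathbb E\,g_m(w,\xi)=\nabla F_m(w)$ for all $m$ and $w$.*

**Assumption 3** *Bounded variance: $\mathbb E\|g_m(w,\xi)-\nabla F_m(w)\|^2\le G_m^2$ for all $m$ and $w$, where $G_m>0$.*

Let $\mathcal F_p$ be the class of such instances, in any dimension, with gap at most $\Delta$. The instances considered in [1] lie in $\mathcal F_2\subseteq\mathcal F_1$.

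For an accuracy parameter $\epsilon>0$, define

$$B=\frac{L\Delta}{\epsilon^2},\qquad d_m=\frac{G_m^2}{IM^2\epsilon^2},\qquad d=\min_md_m.\tag{2}$$

USHER runs in consecutive stages, and stage $j$ uses $\epsilon_j^2=2^{-j}\epsilon_0^2$. We choose $\epsilon_0$ small enough that

$$B\ge M^2,\qquad d\ge\max\{T_g,\ln B\}.\tag{3}$$

Condition (3) then holds in every later stage. Let $d^{(0)}$ be the value of $d$ in stage 0, and let the *burn-in* $T_0$ be the length of that stage. At any time $T\ge T_0$, USHER returns the output of its last completed stage.

For probabilities $q^t$ and an interval $W$ of steps, put

$$Q_m^W=\sum_{t\in W}q_m^t,\qquad \iota_p(W)=IM\Bigg(\frac1M\sum_m\Big(\frac{G_m^2}{Q_m^W}\Big)^{1/p}\Bigg)^{-p}.$$

We set $\iota_p(W)=0$ if some $Q_m^W$ is zero.

**Theorem 1** (Convergence Upper Bound). *Let Assumptions 1–3 hold at level $p$, and let $\epsilon_0$ satisfy (3). On every trace, $T_0\le CL\Delta\max_mG_m^2/(I\epsilon_0^4)$. Moreover, fix any $T\ge T_0$, any probabilities $q^t\in\mathcal C^t$, and any partition of the first $T$ steps into intervals $W$ of length at most $d^{(0)}$. Then USHER satisfies*

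$$\mathbb E\|\nabla f(\hat w)\|^2\le C\sqrt{\frac{L\Delta}{\sum_W\iota_p(W)}}.\tag{4}$$

**Proof** See Appendix A. ■

**Remark 1** USHER is given neither the probabilities nor the partition. Taking one-step intervals and using the power-mean inequality gives $\sum_W\iota_2(W)\ge\sum_W\iota_1(W)\ge IMT/V$. The error is therefore at most $C\sqrt{L\Delta V/(IMT)}$, compared with at least $\sqrt{8L\Delta V/T}$ in (1). Condition (3) allows $\epsilon_0^2=\tilde\Theta(M^{-2})$, so $T_0=\tilde O(M^4)$ when the other parameters are fixed.

**Remark 2** Longer intervals capture a benefit of mobility that (1) misses. Take unit capacities, $G_m=G$, and $M\ge2N$. Let $N-1$ edges hold one device each, in cyclic rotation, and let the last edge hold the rest. Every one-step interval has $\iota_p\le8I/G^2$. Over $M$ steps, however, each device can receive $Q_m^W=N$, which gives $IN/G^2$ per step. If $d^{(0)}\ge M$, bound (4) thus gains a further factor of order $\sqrt N$.

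### B. Design of USHER

Device $m$ stores a gradient estimate $v_m$ and an uncertainty $e_m$. One participation lowers the uncertainty to $e_m^-$, and the device's priority is $\pi_m$, where

$$\frac1{e_m^-}=\frac1{e_m}+\frac1{d_m},\qquad \pi_m=e_m^p-(e_m^-)^p.$$

A *reset* sets $e_m=2$ and $v_m=0$ for all $m$. Write $\Psi=\sum_me_m$ and $v=\frac1M\sum_mv_m$.

> **Algorithm 1: One Stage of USHER**
>
> Set $w=w^0$ and reset. Then repeat the following at each step.
>
> 1. *Edge sampling.* Edge $n$ selects its $\min\{K_n,|\mathcal M_n^t|\}$ devices of highest priority, breaking ties by index.
> 2. *Estimate updating.* Each selected device averages $I$ stochastic gradients at $w$ to obtain $\bar g$. It sets $v_m\leftarrow(1-\theta)v_m+\theta\bar g$ and then $e_m\leftarrow e_m^-$. If there has been no move since the last reset, $\theta=1/x_m$, where this is its $x_m$-th participation since that reset. Otherwise $\theta=e_m/(e_m+d_m)$.
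> 3. *Cloud move.* If a cloud period ends and $\Psi<1$, let $\delta=1$ for $p=1$ and $\delta=1-\Psi$ for $p=2$. Record $(w,v,\delta)$ and set $w\leftarrow w-\delta\frac\epsilon L\frac v{\|v\|}$, with $0/0=0$. Then reset if $p=1$, or add $\delta/M$ to every $e_m$ if $p=2$.
> 4. *Output.* Stop once the recorded values of $\delta$ sum to at least $B$. Let $\bar v$ be the $\delta$-weighted mean of the recorded norms $\|v\|$. Among the records with $\|v\|\le2\bar v$, draw one with probability proportional to $\delta$ and output its $w$.

An edge needs only one scalar from each attached device, and it never exceeds its capacity. It sends the cloud the summed changes of $v_m$ and $e_m$, which amount to one vector and one scalar per period. Given the trace, all selections, uncertainties and values of $\delta$ are deterministic.

Let $e_m^t$ and $\Psi^t$ be the values at the start of step $t$, and let $P^t$ be the total priority of the devices selected then. For $p=1$, an *epoch* is the run of steps between two consecutive resets.

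**Lemma 1** (Uncertainty Dynamics). *Under (3), the following hold in each stage.*

*(i) We have $0<e_m\le2$ and $\Psi\ge1/3$ at all times. Within $d$ steps, no $e_m$ falls by more than a factor of 3.*

*(ii) For every $q\in\mathcal C^t$,*

$$\sum_mq_m\frac{(e_m^t)^{p+1}}{d_m}\le3P^t.\tag{5}$$

*(iii) If $p=2$, then $\sum_tP^t\le6B/M$.*

*(iv) If $p=1$, there are at most $2B$ epochs. In each, the uncertainties are nonincreasing, and the sum of $P^s/(\Psi^s)^2$ from the start of the epoch through step $t$ is at most $3/\Psi^t\le9$.*

**Proof** (i) After a move with $p=2$ we have $\Psi=1$, so $e_m\le2$ always. In $d$ steps, $1/e_m$ grows by at most $1\le2/e_m$. Each cloud period starts with $\Psi\ge1$ and has $T_g\le d$ steps.

(ii) We have $\pi_m\ge e_m^{p-1}(e_m-e_m^-)=e_m^{p+1}/(e_m+d_m)\ge e_m^{p+1}/(3d_m)$. The selection maximizes $\sum_mq_m\pi_m$ over $\mathcal C^t$.

(iii) The quantity $\sum_me_m^2$ starts at $4M$, and sampling at step $t$ lowers it by $P^t$. A move raises it by $(2\Psi+\delta)\delta/M\le2\delta/M$. The moves before the final one have $\sum\delta<B$. Hence $\sum_tP^t\le4M+2B/M\le6B/M$.

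(iv) There are at most $\lceil B\rceil$ epochs. The terms $P^s/(\Psi^s)^2\le1/(\Psi^s-P^s)-1/\Psi^s$ telescope, and $\Psi^t-P^t\ge\Psi^t/3$ by (i). ■

## IV. Optimality Results

We now compare USHER with algorithms that may use any training procedure. For a given trace, let $\mathcal R_p(T)$ be the infimum, over clairvoyant algorithms, of the worst-case error on $\mathcal F_p$ after $T$ steps.

### A. Comparison with Clairvoyant Algorithms

Put

$$H=1+\ln M,\qquad \kappa=\min\Big\{M,\frac{\sum_nK_n}{\min_nK_n}\Big\},\qquad \ell=2+\log_2\log_2(12\kappa).$$

For equal capacities, $\kappa\le N$.

**Theorem 2** (Near-optimality on Every Trace). *Let $\epsilon_0$ satisfy (3). For every trace and every $T\ge T_0$:*

*(a) with $p=1$, the error of USHER on $\mathcal F_1$ is at most $C\ell\,\mathcal R_1(T)$;*

*(b) with $p=2$, the error of USHER on $\mathcal F_2$ is at most $CH^2\,\mathcal R_2(T)$.*

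**Proof** See Appendix C. ■

The proof uses a general criterion for hardness. Partition the first $T$ steps into consecutive intervals $\mathcal T_1,\dots,\mathcal T_J$, and give each a probability vector $\alpha^j$ on the devices. Let $\mathbb 1_m^t$ indicate that device $m$ is sampled at step $t$. Define the *exposure* and the *maximal exposure* of interval $j$ by

$$X_j=\sum_{t\in\mathcal T_j}\sum_m\mathbb 1_m^t\frac{(\alpha_m^j)^2}{d_m},\qquad \bar X_j=\sum_{t\in\mathcal T_j}\max_{q\in\mathcal C^t}\sum_mq_m\frac{(\alpha_m^j)^2}{d_m}.$$

Exposure measures how much an algorithm learns about a descent direction that is spread over the devices with weights $\alpha^j$. For a fixed trace and fixed weights, $\mathbb EX_j\le\bar X_j$.

**Lemma 2** (Low Exposure Implies Hardness). *Fix an algorithm, an $\epsilon$ satisfying (3), and $\eta>0$.*

*(a) Suppose that $\mathbb E\sum_jX_j\le\mathcal X$ on every instance of $\mathcal F_1$, and that $\eta(J+\eta\mathcal X)\le B$. Then the error is at least $c\eta\epsilon^2$ on some instance of $\mathcal F_1$. The trace and weights may be drawn at random, independently of the instance; the conclusion then holds for some trace in the support.*

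*(b) Suppose that $\eta\le1/8$, that $\bar X_j\le1/(4\eta)$ for all $j$, and that $\eta\sum_jM\|\alpha^j\|_\infty\le B$. Then the error is at least $c\eta\epsilon^2$ on some instance of $\mathcal F_2$.*

**Proof** See Appendix B. ■

**Remark 3** If $\min_mG_m^2\ge ML\Delta$, the instances in Lemma 2(b) also satisfy $\mathbb E\|g_m\|^2\le G_m^2$, as verified in Appendix B. Under this condition, Theorem 2(b) holds for exactly the class considered in [1].

### B. The Cost of Not Knowing the Future

The factor in Theorem 2(a) has the best possible order in $N$.

**Theorem 3** (Online Lower Bound). *For every $N\ge2^{14}$ there is an $M\le N$ with the following property. Take unit capacities, $G_m=G$, and any $L,\Delta,G,I,T_g$. There are arbitrarily large horizons $T$ at which every online algorithm, on some trace and some instance of $\mathcal F_1$, has error at least*

$$c\,\log\log N\cdot\mathcal R_1(T).$$

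**Proof** Let $b\ge2$ be the largest integer with $M:=b^{2^{b+2}-2}\le N$. Then $\log_2\log_2N\le3b$. For $0\le i\le b$, set $s_i=b^{2^{b+1}+2^{b-i+1}-2}$. Thus $s_0=M$, and for $i\ge1$,

$$\frac{s_i^2}{s_{i-1}s_b}=\frac1{b^2},\qquad \frac M{s_is_b}\le\frac1{b^2}.\tag{6}$$

Choose an arbitrarily small $\epsilon$ such that (3) holds and $d$ is a multiple of $T_g$.

To *crowd* a set $S$, place all its devices at edge $\min S$ and each other device $m$ alone at edge $m$. A *cycle* draws nested sets $\{1,\dots,M\}=S_0\supset S_1\supset\dots\supset S_b$, where $S_i$ is a uniform $s_i$-subset of $S_{i-1}$. It consists of $b$ rounds. Round $i$ crowds $S_{i-1}$ for $s_i^2d$ steps and then crowds $S_i$ for $Md$ steps. The trace consists of $J=\lceil B/b\rceil\le2B/b$ independent cycles, and $T$ is its length.

*Clairvoyant error.* In the first part of round $i$, sample each device of $S_i$ exactly $s_id$ times. In the second part, sample each other device $Md$ times. The average of the device means estimates $\nabla f$ without bias, with variance at most

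$$\epsilon^2\Big(s_i\frac d{s_id}+M\frac d{Md}\Big)=2\epsilon^2.$$

Make a move with $\delta=1$ after each of the $bJ\ge B$ rounds. By Lemma 3 in Appendix A, $\mathcal R_1(T)\le144\epsilon^2$ on every such trace.

*Online error.* Let the intervals $\mathcal T_j$ be the cycles, and let $\alpha^j$ be uniform on the final set $S_b$ of cycle $j$. While a set $S$ is crowded, $S_b$ is a uniform subset of $S$ given everything the algorithm has seen. In expectation, at most one device of $S$ is sampled per step. The expected exposure of that step is therefore at most $1/(s_b|S|d)$.

By (6), each cycle has expected exposure at most $2/b$. Take $\mathcal X=2J/b$ and $\eta=b/4$. Then $\eta(J+\eta\mathcal X)=3bJ/8\le B$, and Lemma 2(a) gives an error of at least $cb\epsilon^2$. ■

## V. Related Work

### A. Hierarchical Federated Learning

Wang et al. [4] analyzed hierarchical SGD through within-group and between-group divergence. Fang et al. [5] removed the dependence on heterogeneity by gradient correction, for fixed groups. Feng et al. [6] and Chen et al. [7] studied how mobility affects hierarchical averaging. Zhang et al. [1] introduced the sampling model used here. These works bound the error of particular procedures, without a minimax comparison on each trace.

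### B. Device Sampling

Variance-based client sampling is studied in [8], [9]. The closest optimality results are [2] and [3].

Tyurin [2] proved that Malenia SGD [10] is optimal among zero-respecting algorithms under global smoothness and arbitrary prescribed worker speeds. Chen, Wei and Luo [3] determined the optimal sample complexity for unequal variances and freely allocated samples, with $f$ being $L$-smooth and each local loss $ML$-smooth. The variance expression behind $\iota_1$ comes from this line of work. Neither paper has workers competing for changing capacities, so the question answered by Theorems 2 and 3 does not arise there. Dorn et al. [11] used client-specific memory to track drifting convex objectives and obtained a square-root sum similar to that in $\iota_2$.

Several of our ingredients are known. Stored device gradients appear in [12], [13], and normalized steps with averaged gradients in [14]. The recursion for $e_m$ is that of a scalar Kalman filter, and index rules for scheduling such filters are studied in [15]. Greedy selection by marginal gain is a form of gradient scheduling [16]. For $p=1$, it is closely related to the sequential form of Neyman allocation [17]. Our hard instances adapt the chains and soft projections of [18], [19]. What we add is the construction of hard instances from the online run, and the matching doubly logarithmic bounds.

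## VI. Conclusion

After a burn-in, an edge-local sampling rule nearly matches every clairvoyant algorithm on every mobility trace. Under global smoothness and equal capacities, the worst-case value of mobility prediction is a factor $\Theta(\log\log N)$ in the error. Under device-wise smoothness it is at most $O(\log^2M)$, and we do not know whether a constant is possible. Shortening the burn-in and removing the need to know $L,\Delta,G_m$ also remain open.

## Appendix A: Proof of Theorem 1

We bound the error of a stage and then its duration.

**Lemma 3** *Consider moves $w\leftarrow w-\delta\frac\epsilon L\frac v{\|v\|}$ from $w^0$, with deterministic $\delta\in(0,1]$ summing to at least $B$. Suppose that $z=\|v-\nabla f(w)\|$ satisfies $\mathbb Ez^2\le(2.5\epsilon)^2$ at each move. Then the output rule of Algorithm 1 has error at most $144\epsilon^2$.*

**Proof** By smoothness, each move lowers $f$ by at least $\delta\frac\epsilon L(\|v\|-z-\epsilon/2)$. Summing gives $\bar v\le1.5\epsilon+\bar z$, where $\bar z$ is the $\delta$-weighted mean of $z$.

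By Markov's inequality, the eligible records carry at least half the total weight. The selected record's value $\hat z$ therefore satisfies $\mathbb E\hat z^2\le2(2.5\epsilon)^2$. Since $\|\nabla f(\hat w)\|\le2\bar v+\hat z$, its root mean square is at most $(3+5+2.5\sqrt2)\epsilon<12\epsilon$. ■

*Error of a stage.* Once device $m$ has participated after a reset, $v_m$ is a convex combination of its past batch means with deterministic weights $\omega_s$. Let $l_s$ be the sum of the values $\delta$ since batch $s$, and put

$$\beta_m=\frac1M\sum_s\omega_sl_s,\qquad \nu_m=d_m\sum_s\omega_s^2.$$

We claim that $\beta_m\le e_m$ and $\nu_m\le2e_m$ at every move.

At the first move after a reset, $e_m<1$ and $1/e_m=1/2+x_m/d_m$. Hence $x_m/d_m>1/2$, which gives $\nu_m=d_m/x_m\le2e_m$. Also $\beta_m=0$. This settles $p=1$.

For $p=2$, a move adds $\delta/M$ to both $\beta_m$ and $e_m$. A later participation has $\theta=e_m/(e_m+d_m)$ and gives

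$$\beta_m^{\rm new}=(1-\theta)\beta_m\le e_m^-,\qquad \nu_m^{\rm new}=(1-\theta)^2\nu_m+\theta^2d_m\le2e_m^-.$$

This proves the claim.

At a move, $v-\nabla f(w)$ is the sum of a staleness term and a noise term. The staleness term vanishes for $p=1$. For $p=2$, device-wise smoothness bounds its norm by $\epsilon\sum_m\beta_m\le\epsilon$. The noise term is a sum of orthogonal martingale differences, with second moment at most $\epsilon^2\sum_m\nu_m\le2\epsilon^2$. Since $1+\sqrt2<2.5$, Lemma 3 shows that the stage has error at most $144\epsilon^2$.

*Duration of a stage.* Consider the intervals $W$ that start in a given stage. In that stage's parameters,

$$\epsilon^2\iota_p(W)=M^{p-1}\Big(\sum_m(d_m/Q_m^W)^{1/p}\Big)^{-p}\le1,$$

because $Q_m^W\le d^{(0)}\le d_m$. At most $2B$ of these intervals straddle a reset or the end of the stage.

Take any other interval, starting at step $t$. Lemma 1(i), inequality (5) and Hölder's inequality give

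$$3\sum_{s\in W}P^s\ge\sum_m\frac{Q_m^W}{d_m}\Big(\frac{e_m^t}3\Big)^{p+1}\ge\Big(\frac{\Psi^t}3\Big)^{p+1}M^{1-p}\epsilon^2\iota_p(W).$$

For $p=2$, this yields $\epsilon^2\iota_2(W)\le3^7M\sum_{s\in W}P^s$. For $p=1$, we have $\Psi^s\le\Psi^t$, so $\epsilon^2\iota_1(W)\le27\sum_{s\in W}P^s/(\Psi^s)^2$. By Lemma 1(iii) and (iv), in both cases

$$\sum_{W\text{ starting in the stage}}\iota_p(W)\le\frac{CB}{\epsilon^2}=\frac{CL\Delta}{\epsilon^4}.\tag{7}$$

The choice $q_m^t=1/M$ is always feasible. With one-step intervals, it gives $\iota_p\ge I/\max_mG_m^2$ per step. Applying (7) to finite initial parts of a stage shows that every stage ends, and gives the bound on $T_0$.

Finally, suppose exactly $j\ge1$ stages have finished by time $T$. The error is at most $144\epsilon_{j-1}^2=288\epsilon_j^2$. Summing (7) over stages $0,\dots,j$ gives $\sum_W\iota_p(W)\le CL\Delta/\epsilon_j^4$. These two bounds imply (4). ■

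## Appendix B: Proof of Lemma 2

*1) A random chain.* We use $k$ links. Link $i$ has a length $\lambda_i\ge1$ and an $M\times M$ covariance matrix $\Sigma_i$. They will be chosen so that

$$\lambda_i\le2\lambda_{i-1}\ \ (i\ge2),\qquad \mathbf 1^\top\Sigma_i\mathbf 1=1,\qquad \eta\sum_i\lambda_i\le9B.\tag{8}$$

Draw *shares* $y_{i,1},\dots,y_{i,M}\in\mathbb R^D$. In each coordinate, the vector of the $M$ shares has law $\mathcal N(0,\Sigma_i/D)$, independently over coordinates and links. The *key* of link $i$ is $u_i=\sum_my_{i,m}$.

Call the draw *good* if $0.9\le\|u_i\|\le1.1$ and $\|y_{i,m}\|\le2\sqrt{(\Sigma_i)_{mm}}$ for all $i,m$. This has probability $1-o(1)$, where $o(1)$ refers to $D\to\infty$.

Let $r(z)=\sqrt{1+\|z\|^2}-1$ and $\rho(z)=\nabla r(z)=z/\sqrt{1+\|z\|^2}$. The Jacobian of $\rho$ is

$$\rho'(z)=\frac{\mathrm{Id}-\rho(z)\rho(z)^\top}{\sqrt{1+\|z\|^2}},$$

and the first two derivatives of $\rho$ are bounded by absolute constants. Fix a smooth nondecreasing $\Gamma$ that equals 0 on $(-\infty,1/4]$ and 1 on $[1/2,\infty)$.

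For $x=(x_1,\dots,x_k)\in\mathbb R^{kD}$, put $\rho_i=\rho(x_i/\lambda_i)$, $a_i=\langle u_i,\rho_i\rangle$ and $a_0=1$. Define

$$h_m(x)=\sum_{i=1}^k\lambda_i\Big[r(x_i/\lambda_i)-4\Gamma(a_{i-1})\big(2+M\langle y_{i,m},\rho_i\rangle\big)\Big].\tag{9}$$

The average $h=\frac1M\sum_mh_m$ has the same form, with $a_i$ in place of $M\langle y_{i,m},\rho_i\rangle$.

Assume the draw is good. Then $h(0)-\inf h\le13\sum_i\lambda_i$. For any vector $y$, the function $\lambda_i\Gamma(a_{i-1})\langle y,\rho_i\rangle$ has gradient norm at most $C\|y\|$ and Hessian norm at most $C\|y\|/\lambda_i$, by (8). The other parts of each summand have gradient and Hessian norms at most $C$. Each block $x_i$ occurs in at most two summands. Hence, for an absolute constant $C_0$, the function $h$ is $C_0$-smooth, and so is every $h_m$ provided that

$$M\|y_{i,m}\|\le2\lambda_i\quad\text{for all }i,m.\tag{10}$$

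*2) The gradient is large before the last link.* We show that

$$a_k<1/2\quad\Longrightarrow\quad\|\nabla h(x)\|\ge0.4.\tag{11}$$

Let $i$ be the first index with $a_i<1/2$, and put $z=x_i/\lambda_i$. We have $\Gamma(a_{i-1})=1$ and $\Gamma'\ge0$, and every factor $2+a_j$ is positive. So, for some $A\ge4$,

$$\nabla_{x_i}h=\rho_i-A\rho'(z)u_i=(1+A'a_i)\rho_i-A'u_i,\qquad A'=\frac A{\sqrt{1+\|z\|^2}}.$$

There are three cases.

- If $\|z\|\le1$, then $\rho'(z)\succeq2^{-3/2}\mathrm{Id}$. The norm is at least $4\cdot2^{-3/2}\cdot0.9-2^{-1/2}>0.4$.
- If $\|z\|>1$ and $a_i\le0$, the inner product with $\rho_i$ is at least $\|\rho_i\|^2$. The norm is at least $\|\rho_i\|>2^{-1/2}$.
- If $\|z\|>1$ and $0<a_i<1/2$, the component orthogonal to $u_i$ has norm at least $\sqrt{1/2-0.25/0.81}>0.4$.

*3) Oracle and scaling.* At a query point $x$, let $i^*=1+\max\{i\ge0:a_i>1/4\}$. Device $m$ returns the gradient of (9), except that in summand $i^*$ it replaces $y_{i^*,m}$ by $y_{i^*,m}+\zeta$, where

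$$\zeta\sim\mathcal N(0,\sigma_m^2\mathrm{Id}/D),\qquad \sigma_m^2=100\,Id_m/\eta.$$

If $i^*>k$, it returns the exact gradient. The answer is unbiased, and on a good draw its variance is at most $CM^2\sigma_m^2$.

Put $\hat\epsilon^2=c_0\eta\epsilon^2$ and

$$F_m(w)=\frac{C_0\hat\epsilon^2}L\,h_m\Big(\frac{Lw}{C_0\hat\epsilon}\Big).$$

Gradients and oracle answers are thereby multiplied by $\hat\epsilon$. By (2) and (8), the gap is at most $Cc_0\Delta$ and the variance is at most $Cc_0G_m^2$. For a small absolute $c_0$, every good draw therefore lies in $\mathcal F_1$. It lies in $\mathcal F_2$ if (10) holds.

*4) What the algorithm can learn.* Suppose each share $y_{i,m}$ is observed $n_m$ times with independent noise of the above law. The conditional law of $u_i$ is then $\mathcal N(\mu,\varsigma^2\mathrm{Id}/D)$, where $\varsigma^2\le1$ depends only on $\Sigma_i$ and the counts.

Initially all links are closed. Charge each query to the first closed link, and *open* that link once its charged counts give $\varsigma^2<50/51$. This rule depends only on the sequence of devices queried.

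We claim that, with probability $1-o(1)$, every query point and the output satisfy $a_i\le1/4$ for all links $i$ that are closed at that moment.

To prove this, consider a simulated run. A query to device $m$ reveals a noisy copy of its share of the first closed link. When a link opens, all its shares are revealed. The answer is computed as though $a_i\le1/4$ for every closed link. This is possible from the revealed data, because all summands after $i^*$ have zero gradient. If $i^*$ is the first closed link, the answer uses the revealed noisy copy; otherwise it uses independent noise. The simulated and real runs can be coupled to agree until the claim first fails.

Condition on the history of the simulated run. Adaptive choice of devices does not change the Gaussian likelihood. So each closed key has law $\mathcal N(\mu,\varsigma^2\mathrm{Id}/D)$ with $\varsigma^2\ge50/51$, and the next query point is conditionally independent of it. Gaussian concentration gives, with probability $1-o(1)$ uniformly in the history,

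$$\|u_i\|^2=\|\mu\|^2+\varsigma^2+o(1)(1+\|\mu\|),\qquad a_i\le\|\mu\|+o(1).$$

Unconditionally, $\|u_i\|^2=1+o(1)$ with probability $1-o(1)$. Hence $a_i\le51^{-1/2}+o(1)<1/4$. A union bound over $k$ links and at most $IMT+1$ points proves the claim.

It now suffices to choose the links so that

$$\Pr(\text{the draw is good and link }k\text{ opens})\le1/8.\tag{12}$$

Indeed, for large $D$, with probability at least $3/4$ the draw is then good and, by (11), $\|\nabla f(\hat w)\|\ge0.4\hat\epsilon$. Averaging gives a fixed good instance, and a fixed trace, with error at least $c\eta\epsilon^2$.

Below, $Z=\operatorname{diag}(n_m/\sigma_m^2)$.

*5) Part (a).* Take $k=\lceil8(J+\eta\mathcal X)\rceil$ links of length 1, each with covariance

$$\Sigma=\mathbf 1\mathbf 1^\top/M^2+100\,\Pi,\qquad \Pi=\mathrm{Id}-\mathbf 1\mathbf 1^\top/M.$$

Then (8) holds, and $\Sigma^{-1}=\mathbf 1\mathbf 1^\top+\Pi/100$. For every probability vector $\alpha$, the Cauchy–Schwarz inequality gives

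$$\varsigma^2=\mathbf 1^\top(\Sigma^{-1}+Z)^{-1}\mathbf 1\ge\frac1{\alpha^\top(\Sigma^{-1}+Z)\alpha}\ge\frac1{1.01+\alpha^\top Z\alpha}.$$

A link can therefore open only if, for every $\alpha$,

$$\sum_m\frac{\alpha_m^2n_m}{Id_m}>\frac1\eta.\tag{13}$$

Among the links that open during $\mathcal T_j$, all but possibly the first receive all their queries within $\mathcal T_j$. Each participation supplies at most $I$ queries. By (13) with $\alpha=\alpha^j$, at most $1+\eta X_j$ links open during $\mathcal T_j$. Markov's inequality gives (12).

*6) Part (b).* For each interval $j$, in order, create a *guard* link with covariance $\alpha^j(\alpha^j)^\top$. Its length $\lambda$ is the least power of two with $\lambda\ge M\|\alpha^j\|_\infty$. Precede it by links of lengths $1,2,\dots,\lambda/2$ with covariance $\mathbf 1\mathbf 1^\top/M^2$; there are none if $\lambda=1$.

The total length is at most $4\sum_jM\|\alpha^j\|_\infty$. So (8) holds, and (10) holds on good draws. Guard $j$ has $\varsigma^2=1/(1+(\alpha^j)^\top Z\alpha^j)$, so it opens only if (13) holds for $\alpha^j$.

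Suppose that $X_j\le1/\eta$ for all $j$. By induction, guard $j$ receives no query before $\mathcal T_j$ and is still closed at the end of $\mathcal T_j$. In particular, link $k$ stays closed.

Each step adds at most $1/d$ to $X_j$. Applying $e^y\le1+2y$ for $y\in[0,1]$ conditionally at each step gives $\mathbb Ee^{dX_j}\le e^{2d\bar X_j}$. Hence

$$\Pr(X_j>1/\eta)\le e^{-d/(2\eta)}\le B^{-1/(2\eta)}.$$

Since $J\le B/\eta$, $B\ge4$ and $1/\eta\ge8$, the union bound is at most $(4/\eta)2^{-1/\eta}\le1/8$. This proves (12). ■

For Remark 3, the instances in part (b) satisfy

$$\|\nabla h_m\|^2\le C\sum_i\big(1+M^2\|y_{i,m}\|^2\big)\le CM\sum_i\lambda_i.$$

Thus $\|\nabla F_m\|^2\le Cc_0ML\Delta$. If $G_m^2\ge ML\Delta$ and $c_0$ is small, both this quantity and the variance are at most $G_m^2/2$.

## Appendix C: Proof of Theorem 2

We cut each stage of USHER, or the part of it before time $T$, into intervals of low maximal exposure. The cuts and weights depend only on the trace. In the first two steps below, $B$ and $d_m$ are the parameters of the stage being cut.

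*1) Intervals for $p=1$.* Fix an epoch, and recall that $\Psi^t$ is nonincreasing in it.

First consider the steps with $\Psi^t\le2\kappa$. Here $2\le6\Psi^t\le12\kappa$. Group these steps by the value of $\lfloor\log_2\log_2(6\Psi^t)\rfloor$. This gives at most $\ell-1$ intervals, and each such interval $[t_1,t_2]$ satisfies $\Psi^{t_1}\le6(\Psi^{t_2})^2$.

Give the interval the weights $\alpha=e^{t_2}/\Psi^{t_2}$. Since $e_m^{t_2}\le e_m^s$ throughout the interval, (5) yields

$$\bar X\le\frac{3\sum_{s=t_1}^{t_2}P^s}{(\Psi^{t_2})^2}\le\frac{3\Psi^{t_1}}{(\Psi^{t_2})^2}\le18.$$

The steps with $\Psi^t>2\kappa$ form one initial interval. It is empty if $\kappa=M$. Otherwise, let

$$\mathcal C_\circ=\Big\{q\in[0,1]^M:\sum_mq_m\le\min_nK_n\Big\},$$

so that $\mathcal C_\circ\subseteq\mathcal C^s\subseteq\kappa\,\mathcal C_\circ$ for all $s$. Choose the probability vector $\alpha$ that minimizes $\max_{q\in\mathcal C_\circ}\sum_mq_m\alpha_m^2/d_m$. Comparing it with $e^s/\Psi^s$ and using (5), we see that this minimum is at most $3P^s/(\Psi^s)^2$ at every step $s$. Lemma 1(iv) then gives

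$$\bar X\le3\kappa\sum_s\frac{P^s}{(\Psi^s)^2}\le3\kappa\cdot\frac3{2\kappa}<18.$$

Thus a stage is covered by at most $2\ell B$ intervals, each with $\bar X\le18$.

*2) Intervals for $p=2$.* Suppose an interval is to start at step $t$. Sort the values $e_m^t$ as $e_{(1)}\ge\dots\ge e_{(M)}$, and choose $i$ to maximize $ie_{(i)}$. Let $S$ be the first $i$ devices, and put $\tau=e_{(i)}$. Since $\Psi^t\le|S|\tau\sum_{j\le M}1/j$,

$$|S|\tau\ge\frac1{3H}.\tag{14}$$

End the interval at the first step $t'$ for which $\sum_{s=t}^{t'}P^s\ge\frac38|S|\tau^2$. If there is no such step, end it at the last available step.

Suppose a device of $S$ has $e_m^s<\tau/2$ for some $s\in[t,t']$. It then contributes more than $\frac34\tau^2$ to $\sum_{s=t}^{t'-1}P^s$, and this sum is less than $\frac38|S|\tau^2$. So fewer than half the devices of $S$ do this. Let $\alpha$ be uniform on the others.

Apply (5) to the steps before $t'$. Step $t'$ itself contributes at most $1/d\le1$. Hence

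$$\bar X\le\frac4{|S|^2}\cdot\frac8{\tau^3}\cdot3\cdot\frac38|S|\tau^2+1=\frac{36}{|S|\tau}+1\le109H.$$

For every interval except possibly the last, (14) and the ending rule give

$$M\|\alpha\|_\infty\le\frac{2M}{|S|}\le18H^2M|S|\tau^2\le48H^2M\sum_{s=t}^{t'}P^s.$$

The last interval has $M\|\alpha\|_\infty\le M\le B$. By Lemma 1(iii), the sum of $M\|\alpha\|_\infty$ over the stage is at most $289H^2B$.

*3) Combining the stages.* Suppose exactly $j\ge1$ stages have finished by time $T$. From now on, let $\epsilon,B,d_m$ be the parameters of stage $j$. By Appendix A, USHER has error at most $288\epsilon^2$.

Stage $i\le j$ has parameters $2^{i-j}B$ and $2^{i-j}d_m$. The stage budgets therefore sum to at most $2B$, and measuring earlier exposures with the current $d_m$ only lowers them. Concatenate the intervals of all stages.

For $p=1$, we have $J\le4\ell B$ and may take $\mathcal X=18J$. Lemma 2(a) applies with $\eta=1/(76\ell)$ to every clairvoyant algorithm. Hence $\mathcal R_1(T)\ge c\epsilon^2/\ell$.

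For $p=2$, every interval has $\bar X\le109H$, and the sum of $M\|\alpha\|_\infty$ is at most $578H^2B$. Lemma 2(b) applies with $\eta=1/(578H^2)$. Hence $\mathcal R_2(T)\ge c\epsilon^2/H^2$. ■
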